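# A short proof of screening consistency for profile forward regression in varying coefficient partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Li, Lian and Tong stated that profile forward regression finds every relevant linear predictor of an ultra-high dimensional varying coefficient partially linear model, with probability tending to one. We give a short proof of this theorem and of its companion for the extended Bayesian information criterion (EBIC). The regression error is treated as one more predictor, so that a single entrywise bound on a Gram matrix contains all the probability. The rest is a few lines of linear algebra, and the only result quoted is Bernstein's inequality. We work under the original regularity conditions and a finite third moment for the covariates with varying coefficients. The original proof tacitly takes these covariates to be bounded, and we show that under any lower moment the procedure can be undefined.

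*Key words:* Varying coefficient partially linear model; profile forward regression; screening consistency; local linear smoother; EBIC

*AMS 2010 subject classifications:* primary 62G08; secondary 62J02

## 1. Introduction

When predictors far outnumber observations, a regression analysis often begins by discarding most of them. Following Fan and Lv [6], one asks that this screening keep all relevant predictors with probability tending to 1. Wang [11] established the property for forward regression in linear models. Liang et al. [9] extended it to partially linear models by first profiling out the nonparametric part.

Li et al. [8] studied the profile forward regression (PFR) method in the model

$$Y=\boldsymbol X^\top\boldsymbol\alpha(U)+\boldsymbol Z^\top\boldsymbol\beta+\varepsilon. \tag{1.1}$$

Here $U$ is a scalar, $\boldsymbol X$ has fixed dimension $q$, the dimension $p\ge n$ of $\boldsymbol Z$ may grow exponentially in a power of the sample size $n$, and the centered error $\varepsilon$ is independent of the covariates. Suppose that $\boldsymbol\beta$ has $O(n^{\xi_0})$ nonzero entries, each of order at least $n^{-\xi_{\min}}$. Their main theorem says that, under regularity conditions, PFR finds all of them in $O(n^{\xi_0+4\xi_{\min}})$ steps. The proof combines uniform consistency of the profiled variables, eigenvalue bounds over all small submodels, a long analysis of projection matrices, and a maximal inequality for chi-squared variables indexed by submodels.

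Later work has sharpened this kind of argument in other settings. For linear models, Cheng et al. [4] and Zhang et al. [12] obtained step counts that depend on the smallest coefficient through its inverse square. Closest to the present paper, Li et al. [7] obtained $O(n^{\xi_0+2\xi_{\min}})$ steps for partially linear models with measurement error, also by way of an entrywise Gram bound. They assume conditionally sub-Gaussian covariates, and they replace the local linear smoother by a leave-one-out kernel smoother to keep the analysis manageable. None of these results covers Model (1.1).

In this paper, we prove the theorems of [8] for the original procedure, under the original conditions and $\mathrm E\|\boldsymbol X\|^3\le C$. Some such moment condition is implicit in [8]; see Remark 2. Three observations shorten the proof.

1. The variable $Y-\boldsymbol Z^\top\boldsymbol\beta$ has the same structure as a predictor. One Gram bound therefore controls the design, the noise and the smoothing bias together.
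2. Only mean square accuracy of the smoother is needed. Once the local design matrices are well conditioned, the smoother is a bounded operator, so the tails of the data can be removed before smoothing.
3. Pairing the current residual with the current error in the fitted signal gives the gain of a forward step directly. No projection matrix is expanded, and no union bound over submodels is taken.

Several ingredients are borrowed. Comparing the total gain with the initial sum of squares, and showing that EBIC decreases along the path, are ideas of Wang [11]. The pairing in the third observation is standard for greedy algorithms; see Barron et al. [1] and Zhang [13]. Passing from entrywise errors to quadratic forms through the $\ell_1$ norm is familiar from van de Geer and Bühlmann [10]. The operator bound is an instance of Schur's test.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $[t]$ for the least integer not below $t$. On $\mathbb R^n$ we put $\langle\boldsymbol x,\boldsymbol y\rangle_n=\boldsymbol x^\top\boldsymbol y/n$, with norm $\|\cdot\|_n$. Section 2 recalls the method, Section 3 gives the conditions and theorems, and the Appendix contains the proofs.

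## 2. Profile forward regression method

Define $\Gamma(u)=\mathrm E(\boldsymbol X\boldsymbol X^\top\mid U=u)$ and $\Phi(u)=\mathrm E(\boldsymbol X\boldsymbol Z^\top\mid U=u)$. Let $\boldsymbol\mu_j(u)$ be the $j$th column of $\Gamma(u)^{-1}\Phi(u)$. The population profile predictors are $Z_j^*=Z_j-\boldsymbol X^\top\boldsymbol\mu_j(U)$, $1\le j\le p$.

The data are $n$ independent copies of $(Y,U,\boldsymbol X,\boldsymbol Z)$. For a kernel $K$ and a bandwidth $h$, set

$$w(u)=\frac1hK\Big(\frac{U-u}{h}\Big),\qquad \boldsymbol d(u)=\Big(\boldsymbol X^\top,\ \frac{U-u}{h}\boldsymbol X^\top\Big)^\top,$$

and let $w_k(u)$ and $\boldsymbol d_k(u)$ be their values at the $k$th observation. The local linear smoothing matrix $\mathbf S$ has entries

$$S_{ik}=\frac1n\,w_k(U_i)\,(\boldsymbol X_i^\top,\boldsymbol 0^\top)\,\mathbf G(U_i)^{-1}\boldsymbol d_k(U_i),\qquad \mathbf G(u)=\frac1n\sum_{k=1}^n w_k(u)\boldsymbol d_k(u)\boldsymbol d_k(u)^\top. \tag{2.1}$$

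Let $\boldsymbol Y$ be the response vector and $\mathbf Z$ the $n\times p$ predictor matrix. Put $\widehat{\boldsymbol Y}=(\mathbf I_n-\mathbf S)\boldsymbol Y$ and $\widehat{\mathbf Z}=(\mathbf I_n-\mathbf S)\mathbf Z$. For $\mathcal M\subset\{1,\dots,p\}$, the residual mean square is

$$\widehat\sigma^2(\mathcal M)=\min\big\{\|\widehat{\boldsymbol Y}-\widehat{\mathbf Z}\boldsymbol b\|_n^2:\ b_j=0\text{ for }j\notin\mathcal M\big\}.$$

The PFR algorithm runs as follows.

(1) Start from $\mathcal M^{(0)}=\emptyset$.

(2) For $k=1,\dots,n$, form $\mathcal M^{(k)}$ by adding to $\mathcal M^{(k-1)}$ an index $j\notin\mathcal M^{(k-1)}$ that minimizes $\widehat\sigma^2(\mathcal M^{(k-1)}\cup\{j\})$. Ties are broken arbitrarily.

The true model is $\mathcal M_{\mathcal T}=\{j:\beta_j\ne0\}$, which we may assume nonempty. We write $p_0=|\mathcal M_{\mathcal T}|$ and $\beta_{\min}=\min_{j\in\mathcal M_{\mathcal T}}|\beta_j|$.

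## 3. Theoretical properties

We use the following conditions. All constants, including the generic $c,C>0$, are independent of $n$ and $j$.

(C1) The support $\Omega$ of $U$ is a compact interval, on which the density $f$ of $U$ satisfies $c\le f\le C$.

(C2) $\Gamma(u)$ is invertible, and the entries of $\Gamma$, $\Gamma^{-1}$ and $\Phi$ are uniformly bounded and uniformly Lipschitz on $\Omega$.

(C3) $\boldsymbol\alpha$ is Lipschitz on $\Omega$.

(C4) $K$ is a bounded symmetric density that vanishes outside some interval $[-a,a]$.

(C5) $nh^6\to0$ and $nh^3/(\ln n)^3\to\infty$.

(C6) The eigenvalues of the covariance matrix of $(Z_1^*,\dots,Z_p^*)^\top$ are at least $2\tau_{\min}>0$.

(C7) $\|\boldsymbol\beta\|\le C_{\boldsymbol\beta}$ and $\beta_{\min}\ge\nu_{\boldsymbol\beta}n^{-\xi_{\min}}$, where $\nu_{\boldsymbol\beta},\xi_{\min}>0$.

(C8) $\ln p\le n^{3/10}$ and $p_0\le\nu n^{\xi_0}$, where $\kappa:=\xi_0+2\xi_{\min}<1/6$.

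(C9) For some $\theta>0$, $\mathrm E e^{2\theta|\varepsilon|}\le C$ and $\mathrm E e^{2\theta|Z_j^*|}\le C$ for $1\le j\le p$.

(C10) $\mathrm E\|\boldsymbol X\|^3\le C$.

Each of (C1)–(C9) follows from the condition with the same number in [8], read as usual with $\Omega$ an interval and with uniform constants. For example, their inequality $\xi+6\xi_0+12\xi_{\min}<1$, with $\xi>0$, gives $\kappa<1/6$. We do not need their normality of $\varepsilon$, their second derivatives, or their upper eigenvalue bound $\tau_{\max}$.

**Theorem 3.1.** *Assume (C1)–(C10). There is a constant $C_*$ such that*

$$\Pr\big(\mathcal M_{\mathcal T}\subset\mathcal M^{([C_*n^{\xi_0+2\xi_{\min}}])}\big)\to1 .$$

*Consequently, for every fixed $K_0>0$,*

$$\Pr\big(\mathcal M_{\mathcal T}\subset\mathcal M^{([K_0n^{\xi_0+4\xi_{\min}}])}\big)\to1 .$$

**Remark 1.** The choice $K_0=4\tau_{\max}\tau_{\min}^{-2}C_{\boldsymbol\beta}^2\nu_{\boldsymbol\beta}^{-4}\nu$ gives the conclusion of Theorem 3.1 in [8]. No normalization of the variance of the response is needed.

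**Remark 2.** Condition (C10) is not listed in [8]. The proof there relies on more: its display (6.3) treats $\max_i\|\boldsymbol X_i\|$ as $O_P(1)$, which amounts to bounded $\boldsymbol X$. Fan and Huang [5], to whom [8] refers for the conditions, assume more than four moments. We use (C10) only to show that the matrices $\mathbf G(U_i)$ are well conditioned, and no lower moment guarantees even that they are invertible.

To see this, fix $r\in(2,3)$ and choose $\gamma$ with $2<\gamma<2/(r-2)$. Let $q=1$ and let $U$ be uniform on $[0,1]$. Given $U$, let $X=U^{-\gamma/2}$ with probability $U^\gamma$ and $X=0$ otherwise. Then $\Gamma\equiv1$ and $\mathrm E|X|^r<\infty$. Let $(\boldsymbol Z,\varepsilon)$ be standard normal and independent of $(U,X)$. Take $p=n^2$, $\alpha=0$, $\boldsymbol\beta=(1,0,\dots,0)^\top$, the Epanechnikov kernel, and $h=n^{-1/3}\ln^2n$.

All nine conditions of [8] hold for large $n$. The expected number of observations with $U_k\le2h$ and $X_k\neq0$ is at most $n(2h)^{\gamma+1}\to0$, while some $U_i$ lies in $[0,h]$ with probability tending to 1. Hence, with probability tending to 1, some $\mathbf G(U_i)$ is zero and PFR is undefined.

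To choose one model from the path, [8] uses the EBIC of Chen and Chen [3]:

$$\mathrm{EBIC}(\mathcal M)=\ln\widehat\sigma^2(\mathcal M)+n^{-1}|\mathcal M|(\ln n+2\zeta\ln p),$$

where $\zeta$ is fixed and $\ln0=-\infty$. Let $\widehat m$ be any minimizer of $\mathrm{EBIC}(\mathcal M^{(k)})$ over $1\le k\le n$.

**Theorem 3.2.** *Assume (C1)–(C10). Then $\Pr(\mathcal M_{\mathcal T}\subset\mathcal M^{(\widehat m)})\to1$.*

## 4. Appendix

Throughout, (C1)–(C10) are in force and $n$ is large. We add a predictor with index zero:

$$Z_0=Y-\boldsymbol Z^\top\boldsymbol\beta,\qquad \boldsymbol\mu_0=\boldsymbol\alpha,\qquad Z_0^*=\varepsilon .$$

Put $g_j=\boldsymbol X^\top\boldsymbol\mu_j(U)$. Then, for every $0\le j\le p$,

$$Z_j=g_j+Z_j^*,\qquad \mathrm E(\boldsymbol XZ_j^*\mid U)=\boldsymbol 0,\qquad \|\boldsymbol\mu_j(u)-\boldsymbol\mu_j(u')\|\le C|u-u'|. \tag{4.1}$$

For a variable such as $Z_j$ or $g_j$, the vector of its $n$ sample values is written $\boldsymbol Z_{(j)}$ or $\boldsymbol g_{(j)}$. With $\widehat{\boldsymbol Z}_{(j)}=(\mathbf I_n-\mathbf S)\boldsymbol Z_{(j)}$, we have the exact identity $\widehat{\boldsymbol Y}=\widehat{\boldsymbol Z}_{(0)}+\widehat{\mathbf Z}\boldsymbol\beta$. Finally, define

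$$A_{jk}=\mathrm E(Z_j^*Z_k^*),\qquad \Delta=\max_{0\le j,k\le p}\big|\langle\widehat{\boldsymbol Z}_{(j)},\widehat{\boldsymbol Z}_{(k)}\rangle_n-A_{jk}\big|,\qquad \Lambda=\max_{0\le j\le p}\|\widehat{\boldsymbol Z}_{(j)}\|_n^2 .$$

By (C9), $A_{jj}\le C$. By independence, $A_{0j}=0$ for $j\ge1$. The matrix $(A_{jk})_{j,k\ge1}$ dominates the covariance matrix in (C6), so its eigenvalues are at least $2\tau_{\min}$.

### 4.1. Some lemmas

Bernstein's inequality [2, Theorem 2.10] states that independent variables $W_1,\dots,W_m$ with $|W_k|\le b$ and $\mathrm EW_k^2\le v$ satisfy

$$\Pr\Big\{\Big|\sum_k(W_k-\mathrm EW_k)\Big|>\sqrt{2mvt}+bt\Big\}\le2e^{-t},\qquad t>0.$$

We use it in the following form, where $O$ denotes a generic observation and $O_1,\dots,O_n$ the sample.

**Lemma 4.1.** *Let $\mathcal F$ be a finite family of functions $F(u,O)$ with $|F|\le b$ and $\mathrm EF(u,O)^2\le v$ for all $u\in\Omega$. Put $\bar F(u)=\mathrm EF(u,O)$, and let $\ell\ge\ln(n|\mathcal F|)$. Then*

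$$\max_{F\in\mathcal F}\max_{i\le n}\Big|\frac1n\sum_{k=1}^nF(U_i,O_k)-\bar F(U_i)\Big|=O_P\Big(\sqrt{v\ell/n}+b\ell/n\Big).$$

*Proof.* Condition on $U_i$ and apply Bernstein's inequality with $t=2\ell$ to the terms with $k\ne i$. The term $k=i$ contributes at most $2b/n$. The total failure probability is at most $2n|\mathcal F|e^{-2\ell}\le2/n$. □

**Lemma 4.2.** *With probability tending to 1, $\mathbf S$ exists and the following hold for all $\boldsymbol y\in\mathbb R^n$, $i\le n$ and $0\le j\le p$:*

(a) $|(\mathbf S\boldsymbol y)_i|\le C\|\boldsymbol X_i\|\,\big\|n^{-1}\sum_kw_k(U_i)\boldsymbol d_k(U_i)y_k\big\|$;

(b) $\|\mathbf S\boldsymbol y\|_n\le C\|\boldsymbol y\|_n$;

(c) $|\{(\mathbf I_n-\mathbf S)\boldsymbol g_{(j)}\}_i|\le Ch\|\boldsymbol X_i\|$.

*Proof.* We have $0\le w(u)\le C/h$. Wherever $w(u)\ne0$, we also have $|U-u|\le ah$ and $\|\boldsymbol d(u)\|\le C\|\boldsymbol X\|$. A change of variables gives

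$$\mathrm E\mathbf G(u)=\int_{\{t:\,u+th\in\Omega\}}K(t)\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\otimes\Gamma(u+th)\,f(u+th)\,dt .$$

The range of integration contains $[0,a]$ or $[-a,0]$. Since $K$ is a symmetric density, the integral of $K(t)(1,t)^\top(1,t)$ over either interval is positive definite. By (C1) and (C2), the eigenvalues of $\mathrm E\mathbf G(u)$ therefore lie in a fixed interval $[c,C]$. In particular,

$$\mathrm E\{w(u)\|\boldsymbol X\|^2\}\le C,\qquad u\in\Omega. \tag{4.2}$$

By (C5), we can choose $B=B_n$ with $B/n^{1/3}\to\infty$ and $B^2\ln n/(nh)\to0$. Apply Lemma 4.1 to the entries of $w(u)\boldsymbol d(u)\boldsymbol d(u)^\top\mathbf 1(\|\boldsymbol X\|\le B)$. We may take $b=CB^2/h$, $v=Cb$ by (4.2), and $\ell=C\ln n$, so the error is $o_P(1)$. By (C10), the indicator alters some observation with probability at most $Cn/B^3\to0$, and it alters the expectation by at most $C/(hB)\to0$.

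Thus, with probability tending to 1, the eigenvalues of all the $\mathbf G(U_i)$ lie in a fixed interval $[c,C]$. On this event, (a) follows from (2.1). The weights $\omega_{ik}=w_k(U_i)/n$ are symmetric in $i$ and $k$, and

$$|S_{ik}|\le C\omega_{ik}\|\boldsymbol X_i\|\|\boldsymbol X_k\|,\qquad \sum_k\omega_{ik}\|\boldsymbol X_k\|^2\le\operatorname{tr}\mathbf G(U_i)\le C. \tag{4.3}$$

The Cauchy–Schwarz inequality gives $(\mathbf S\boldsymbol y)_i^2\le C\|\boldsymbol X_i\|^2\sum_k\omega_{ik}y_k^2$. Summing over $i$, and using symmetry and (4.3) again, proves (b).

By (2.1), $\sum_kS_{ik}\boldsymbol X_k=\boldsymbol X_i$. Hence

$$\{(\mathbf I_n-\mathbf S)\boldsymbol g_{(j)}\}_i=\sum_kS_{ik}\boldsymbol X_k^\top\{\boldsymbol\mu_j(U_i)-\boldsymbol\mu_j(U_k)\}.$$

Only terms with $|U_k-U_i|\le ah$ contribute, so (4.1) and (4.3) give (c). □

**Lemma 4.3.** $\Delta=o_P(n^{-1/6})$.

*Proof.* Put $L=\ln^2n$, $T=n^{11/60}$ and $\rho=L/T$. By (C5), $h+\rho=o(n^{-1/6})$ and $n^{3/10}/(nh)\le T^{-2}$. We show that $\Delta=O_P(h+\rho)$. Split $Z_j^*=V_j+R_j$, where

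$$V_j=Z_j^*\,\mathbf 1(|Z_j^*|\le L,\ \|\boldsymbol X\|\le T).$$

Then $|R_j|\le N_j+\rho\|\boldsymbol X\|$, where $N_j=|Z_j^*|\mathbf 1(|Z_j^*|>L)$.

*The remainder.* By (C9), $\mathrm Ee^{\theta N_j}-1\le Ce^{-\theta L}\le n^{-2}$. Hence $\mathrm EN_j^2\le Cn^{-2}$, and the sample values $N_{ij}$ satisfy $\mathrm E\exp(\theta\sum_iN_{ij})\le e$. Markov's inequality, a union bound and (C8) give $\max_j\sum_iN_{ij}=O_P(n^{3/10})$. Now $\|\boldsymbol N_{(j)}\|_n\le n^{-1/2}\sum_iN_{ij}$ and $n^{-1/5}\le\rho$. Since $n^{-1}\sum_i\|\boldsymbol X_i\|^2=O_P(1)$, we obtain

$$\max_j\|\boldsymbol R_{(j)}\|_n=O_P(\rho),\qquad \max_j\mathrm ER_j^2=O(\rho^2). \tag{4.4}$$

*Smoothing the bounded part.* By (4.1), $\mathrm E\{w(u)\boldsymbol d(u)Z_j^*\}=\boldsymbol 0$. Together with (4.2), this gives, uniformly in $u$ and $j$,

$$\|\mathrm E\{w(u)\boldsymbol d(u)V_j\}\|=\|\mathrm E\{w(u)\boldsymbol d(u)R_j\}\|\le\frac Ch\,\mathrm E(\|\boldsymbol X\|N_j)+C\rho\le\frac C{nh}+C\rho=O(\rho).$$

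Apply Lemma 4.1 to the entries of $w(u)\boldsymbol d(u)V_j$, $0\le j\le p$, with $b=CLT/h$, $v=CL^2/h$ and $\ell=Cn^{3/10}$. The error is $O_P(L/T+LT/T^2)=O_P(\rho)$. Lemma 4.2(a) now yields $\max_j\|\mathbf S\boldsymbol V_{(j)}\|_n=O_P(\rho)$. Since

$$\widehat{\boldsymbol Z}_{(j)}-\boldsymbol V_{(j)}=(\mathbf I_n-\mathbf S)\boldsymbol g_{(j)}+(\mathbf I_n-\mathbf S)\boldsymbol R_{(j)}-\mathbf S\boldsymbol V_{(j)},$$

Lemma 4.2(b), (c) and (4.4) give

$$\max_j\|\widehat{\boldsymbol Z}_{(j)}-\boldsymbol V_{(j)}\|_n=O_P(h+\rho). \tag{4.5}$$

*Inner products.* Apply Lemma 4.1 to the products $V_jV_k$, with $b=L^2$, $v=L^4$ and $\ell=Cn^{3/10}$. The error is $O_P(L^2n^{-7/20})=O_P(\rho)$. Also, $|\mathrm E(V_jV_k)-A_{jk}|\le C\rho$ by (4.4). Therefore

$$\max_{j,k}|\langle\boldsymbol V_{(j)},\boldsymbol V_{(k)}\rangle_n-A_{jk}|=O_P(\rho).$$

In particular, $\max_j\|\boldsymbol V_{(j)}\|_n=O_P(1)$. By (4.5) and the Cauchy–Schwarz inequality, replacing the vectors $\boldsymbol V_{(j)}$ by $\widehat{\boldsymbol Z}_{(j)}$ changes these inner products by $O_P(h+\rho)$, uniformly. □

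The last lemma is deterministic.

**Lemma 4.4.** *Suppose that $\mathcal M_{\mathcal T}\not\subset\mathcal M$, and that $s=|\mathcal M\cup\mathcal M_{\mathcal T}|$ satisfies $\Delta(s+\sqrt s/\beta_{\min})\le\tau_{\min}$. Then, for some $j\notin\mathcal M$,*

$$\widehat\sigma^2(\mathcal M)-\widehat\sigma^2(\mathcal M\cup\{j\})\ge\tau_{\min}^2\beta_{\min}^2/\Lambda .$$

*Proof.* Let $\boldsymbol b$ attain $\widehat\sigma^2(\mathcal M)$, and put $\boldsymbol\delta=\boldsymbol\beta-\boldsymbol b$. The residual $\boldsymbol e=\widehat{\boldsymbol Z}_{(0)}+\widehat{\mathbf Z}\boldsymbol\delta$ is orthogonal to $\widehat{\boldsymbol Z}_{(j)}$ for $j\in\mathcal M$. The vector $\boldsymbol\delta$ has at most $s$ nonzero entries, and it agrees with $\boldsymbol\beta$ outside $\mathcal M$. In particular, $\|\boldsymbol\delta\|\ge\beta_{\min}$, so

$$\|\boldsymbol\delta\|_1\le\sqrt s\,\|\boldsymbol\delta\|\le\sqrt s\,\|\boldsymbol\delta\|^2/\beta_{\min}.$$

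Consequently,

$$\begin{aligned}
\sum_{j\notin\mathcal M}\beta_j\langle\boldsymbol e,\widehat{\boldsymbol Z}_{(j)}\rangle_n
&=\langle\boldsymbol e,\widehat{\mathbf Z}\boldsymbol\delta\rangle_n
=\|\widehat{\mathbf Z}\boldsymbol\delta\|_n^2+\langle\widehat{\boldsymbol Z}_{(0)},\widehat{\mathbf Z}\boldsymbol\delta\rangle_n\\
&\ge2\tau_{\min}\|\boldsymbol\delta\|^2-\Delta\|\boldsymbol\delta\|_1^2-\Delta\|\boldsymbol\delta\|_1\\
&\ge\tau_{\min}\|\boldsymbol\delta\|^2
\ \ge\ \tau_{\min}\beta_{\min}\sum_{j\notin\mathcal M}|\beta_j| .
\end{aligned}$$

Hence $|\langle\boldsymbol e,\widehat{\boldsymbol Z}_{(j)}\rangle_n|\ge\tau_{\min}\beta_{\min}$ for some $j\notin\mathcal M$. Subtracting from $\boldsymbol e$ its projection on this one column lowers $\|\boldsymbol e\|_n^2$ by at least $\tau_{\min}^2\beta_{\min}^2/\Lambda$. Least squares on $\mathcal M\cup\{j\}$ does at least as well. □

### 4.2. Proof of Theorem 3.1

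We work on the event that $\mathbf S$ exists and $\Delta\le n^{-1/6}$. Its probability tends to 1 by Lemmas 4.2 and 4.3. On this event $\Lambda\le C$, so (C7) and (C8) provide constants $C_1,c_1>0$ with

$$\widehat\sigma^2(\emptyset)=\|\widehat{\boldsymbol Y}\|_n^2\le\Lambda(1+\|\boldsymbol\beta\|_1)^2\le C_1n^{\xi_0},\qquad \tau_{\min}^2\beta_{\min}^2/\Lambda\ge c_1n^{-2\xi_{\min}} .$$

Let $C_*=2C_1/c_1$ and $m=[C_*n^{\kappa}]$. For every $s\le m+p_0$,

$$\Delta(s+\sqrt s/\beta_{\min})\le Cn^{-1/6}\big(n^{\kappa}+n^{\kappa/2+\xi_{\min}}\big)\le Cn^{\kappa-1/6}\to0 .$$

Lemma 4.4 therefore applies to each of the first $m$ steps that starts from a model not containing $\mathcal M_{\mathcal T}$. Since PFR adds the best index,

$$\widehat\sigma^2(\mathcal M^{(k)})-\widehat\sigma^2(\mathcal M^{(k+1)})\ge c_1n^{-2\xi_{\min}}\qquad\text{whenever }k<m\text{ and }\mathcal M_{\mathcal T}\not\subset\mathcal M^{(k)}. \tag{4.6}$$

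If $\mathcal M_{\mathcal T}\not\subset\mathcal M^{(m)}$, these $m$ decreases add up to at least $2C_1n^{\xi_0}>\widehat\sigma^2(\emptyset)$, which is impossible. This proves the first assertion. The second follows because the models are nested and $m\le[K_0n^{\xi_0+4\xi_{\min}}]\le n$ for large $n$. □

### 4.3. Proof of Theorem 3.2

On the same event, let $k^*\le m$ be the first index with $\mathcal M_{\mathcal T}\subset\mathcal M^{(k^*)}$. For $k<k^*$, (4.6) and the inequality $\ln x\le x-1$ give

$$\ln\widehat\sigma^2(\mathcal M^{(k)})-\ln\widehat\sigma^2(\mathcal M^{(k+1)})\ge\frac{\widehat\sigma^2(\mathcal M^{(k)})-\widehat\sigma^2(\mathcal M^{(k+1)})}{\widehat\sigma^2(\mathcal M^{(k)})}\ge\frac{c_1}{C_1}\,n^{-\kappa}.$$

By (C8), each step changes the penalty by $O(n^{-7/10})=o(n^{-\kappa})$. So EBIC decreases strictly up to step $k^*$. Hence $\widehat m\ge k^*$, and $\mathcal M_{\mathcal T}\subset\mathcal M^{(\widehat m)}$. □
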